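# Regular Transfinite Notions in Public Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a formula is announced repeatedly through the ordinals, its truth values at a state form a transfinite binary word. Yamada's eventual and strong eventual notions, finite and transfinite, are conditions on these words. We study all conditions definable in weak monadic second-order logic, for basic epistemic formulas in K45 with at least two agents. Suppose that a condition $P$ admits the constantly true word, or admits every word that is true up to some ordinal and false afterwards. Our first result is that $P$ implies another condition $Q$ exactly when this follows from three elementary laws, and that this is decidable. Our second result is that the law coming from the finite model property has no transfinite counterpart: the truth values at the finite stages can force a prescribed continuation built from concatenations and $\omega$-powers. Both results rest on a formula that spends the finite stages checking its own transfinite future.

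## 1 Introduction

Moore's sentence, formalized as $p\land\neg\Box p$ [7], is the standard example of a truth that does not survive its announcement. Such a formula is called *self-refuting*. Its three companions are *successful* formulas, which stay true, *true lies*, which turn from false to true, and *impossible lies*, which stay false [1, 9].

Repeating an announcement produces a sequence of truth values. Ågotnes, van Ditmarsch and Wang [1] showed that every infinite binary sequence arises in some model. Yamada [13] classified the patterns that a formula can be guaranteed to follow from a given initial value. In [14] he defined eventual and strong eventual versions of the four notions, both for finite and for transfinite iteration. He determined the implications within each of the four families and refuted the converses by individually designed formulas. Later work realizes every nonzero ordinal as a stabilization stage [15], and every infinite binary sequence as a pattern of knowledge and belief [16].

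We ask how far the classification in [14] can be extended. Call a condition on the ordinal-indexed word of truth values *regular* if it is definable in weak monadic second-order logic. The words of any one formula obey three simple laws:

- A tail of a word is again a word.
- A finite prefix of a word can be continued so as to settle at a finite stage.
- For a word to settle late, other words must have their first $0$ at each earlier stage.

Theorem 12 shows that these laws, stated precisely in Proposition 1, account for every implication from an *ample* regular condition to a regular condition. Every other such implication has a two-agent counterexample, and one can decide which case holds. Ample means that the condition admits the constantly true word, or admits all words consisting of ones followed by zeros. Of the sixteen eventual and strong eventual notions in [14], only the two finite forms of self-refutation are not ample. We do not settle all non-ample conditions.

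Theorem 13 shows that the second law cannot be extended to infinite prefixes. For example, for each $\beta<\omega^\omega$ there is a formula whose values can alternate $1,0,1,0,\ldots$ through the finite stages, but only in models that need at least $\beta$ steps to stabilize.

The difficulty is that a counterexample must behave well in *all* models. A model may imitate the intended one for infinitely many steps and then break down. A regular condition can forbid every possible reaction at that point, since the laws promise a way out only at finite stages. Our formula therefore verifies, during the first $\omega$ announcements, that nothing will go wrong later. This includes verifying that all later verifications will succeed.

Several ingredients are borrowed. Branches that disappear at prescribed times come from [1, 14], and Miller and Moss [10] first encoded tilings in iterated announcements. Storing a sequence on 2-adic progressions is a standard device in symbolic dynamics (see [8]). Tile sets that refer to themselves through Kleene's fixed-point construction are due to Durand, Romashchenko and Shen [4]. A related realization problem for $\omega$-sequences has been studied for cellular automata [3].

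Section 2 fixes notation and proves the three laws. Section 3 introduces regular notions. Section 4 contains the construction, Section 5 the two theorems and their consequences, and Section 6 some open problems.

## 2 Basic definitions and properties

Throughout, $G$ is a finite set of at least two agents. *Formulas* are built from proposition letters with $\neg$, $\land$ and $\Box_i$ for $i\in G$. All models $M=(W,\{R_i\}_{i\in G},V)$ are K45, that is, $wR_iv$ implies $R_i(w)=R_i(v)$.

**Definition 1** ([5, 14]). The model $M|\varphi$ results from $M$ by deleting every arrow whose target falsifies $\varphi$. For fixed $\varphi$, put $M^0=M$ and $M^{\alpha+1}=M^\alpha|\varphi$, and intersect the relations at limit ordinals.

Each $M^\alpha$ is K45, and the sequence is eventually constant [14, Proposition 3]. The statement $[\uparrow\varphi]\psi$, that $\psi$ holds after the update, is equivalent to a formula [14, Lemma 1]. We also use the finite model property of multi-agent K45.

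**Definition 2.** A *string* is a binary sequence indexed by an ordinal. A *word* is an eventually constant map $s\colon\mathrm{Ord}\to\{0,1\}$. Its *length* $|s|$ is the least ordinal from which it is constant, and $s$ is *short* if $|s|<\omega$. Its *tails* are the words $s^{+t}\colon\alpha\mapsto s(t+\alpha)$. The constant word with value $c$ is written $c^\infty$.

The word of $\varphi$ at $M,w$ has value $1$ at $\alpha$ iff $M^\alpha,w\models\varphi$. Let $T(\varphi)$ be the class of these words, over all pointed models.

**Definition 3.** A class $X$ of words *supports* an ordinal $\lambda$ if, for every $\tau<\lambda$, some member of $X$ begins with $1^\tau0$ and has length at most $\lambda$.

If $X$ is closed under tails and $n<\omega$, then $X$ supports $n+1$ iff $1^n0c^\infty\in X$ for some $c$. The next proposition collects arguments of a kind used in [13, 14].

**Proposition 1.** *For every formula $\varphi$, the class $X=T(\varphi)$ satisfies the following laws.*

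- **(T1)** *$X$ is closed under tails.*
- **(T2)** *Every finite prefix of a member of $X$ is a prefix of a short member of $X$.*
- **(T3)** *If $s\in X$, then $X$ supports some $\lambda\ge|s|$ and every finite $n\le|s|$.*

*Proof.* (T1) holds because $(M^t)^\alpha=M^{t+\alpha}$. For (T2), a finite prefix is described by a formula. It therefore occurs in a finite model, where all words are short.

For (T3), let $s$ occur in $M$, and let $\lambda$ be least with $M^\lambda=M^{\lambda+1}$. All words in $M$ have length at most $\lambda$. For each $\tau<\lambda$ some arrow is deleted in the step from $\tau$ to $\tau+1$, and the word at its target begins with $1^\tau0$. So $X$ supports $\lambda$.

If $1\le n\le|s|$ is finite, then $[\uparrow\varphi]^{n-1}\Diamond_i\neg\varphi$ is satisfiable for some $i$. A finite model of it stabilizes at a finite stage $n'\ge n$. Thus $X$ supports $n'$, and by (T1) it supports $n$. ∎

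## 3 Regular transfinite notions

We view a string as a well-order with one unary predicate. Monadic second-order logic (MSO) quantifies over positions and sets of positions. In its weak version (WMSO), the sets are finite.

**Definition 4.** A class $P$ of words is *regular* if there is a WMSO sentence $\psi$ such that $s\in P$ iff $s{\restriction}(|s|+\omega)$ satisfies $\psi$. It is *ample* if it contains $1^\infty$ or contains $1^\alpha0^\infty$ for every ordinal $\alpha$. A formula $\varphi$ is *$P$-valid* if $T(\varphi)\subseteq P$.

**Example 1.** The notions $E_{ij}$, $SE_{ij}$, $E^{Ord}_{ij}$ and $SE^{Ord}_{ij}$ of [14] require a word with $s(0)=i$ to take the value $j$, respectively,

- at some positive finite stage,
- at all large finite stages,
- at some positive ordinal stage,
- at all large ordinal stages.

We use the same names for these classes of words. All are regular, and all except $E_{10}$ and $SE_{10}$ are ample.

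**Definition 5.** Let $P^*$ consist of the words $s$ such that every tail $s'$ of $s$ has two properties: $s'\in P$, and every finite prefix of $s'$ extends to a short word all of whose tails lie in $P$. Put
$$K(P)=\{s\in P^*: P^*\text{ supports some }\lambda\ge|s|\text{ and every finite }n\le|s|\}.$$

**Lemma 2.** *The class $P^*$ satisfies (T1) and (T2). It is ample if $P$ is, and it is regular, effectively, if $P$ is. Every subclass of $P$ satisfying (T1)–(T3) is contained in $K(P)$.*

*Proof.* (T1) is immediate. A short word with all its tails in $P$ belongs to $P^*$, which gives (T2).

Every subclass of $P$ satisfying (T1) and (T2) is contained in $P^*$. This gives the last assertion. Applied to $\{1^\infty\}$ or to $\{1^\alpha0^\infty:\alpha\in\mathrm{Ord}\}$, it also gives ampleness.

Finally, tails correspond to final segments of $|s|+\omega$, and a short word is coded by a finite set and a bit. So the definition of $P^*$ can be written in WMSO. ∎

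A string is *rational* if it is built from finite strings by concatenation and $u\mapsto u^\omega$. A word is *rational* if it is $uc^\infty$ with $u$ rational. We code ordinals below $\omega^\omega$ by their Cantor normal forms. By induction, a rational word has length below $\omega^\omega$, is computable, and has finitely many tails, all rational.

We use the following classical facts, together with the downward Löwenheim–Skolem theorem for WMSO. On well-orders, WMSO is a fragment of MSO.

**Lemma 3** (see [2, 11]).

1. *Agreement of strings on WMSO sentences of quantifier rank $k$ is a congruence for concatenation. It has finitely many classes, each definable.*
2. *It is decidable whether an MSO sentence holds in some countable string. If it does, it holds in a rational string.*
3. *Every ordinal below $\omega^\omega$ is first-order definable among the ordinals.*

## 4 Lemmas for the main results

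### 4.1 Specifications

For a finite string $u$, the class $u^{-1}X=\{s:us\in X\}$ is a *residual* of $X$. Under (T1) every residual is contained in $X$. Under (T2) every nonempty residual contains a short word.

**Definition 6.** A *specification* is a triple $(X,\lambda,D)$ with the following properties.

- **(S1)** $X$ satisfies (T1) and (T2) and has finitely many residuals. For some $c$, it contains $1^n0c^\infty$ for all $n<\omega$.
- **(S2)** $\omega\le\lambda<\omega^\omega$, and $X$ contains $1^\infty$ or $1^\lambda0^\infty$.
- **(S3)** $D\subseteq X$ is a finite tail-closed set of rational words of length at most $\lambda$.
- **(S4)** The set of pairs $(\tau,d)\in\lambda\times D$ with $d(0)=0$ and $1^\tau d\in X$ is decidable. For each $\tau<\lambda$ it contains a pair $(\tau,d_\tau)$ with $|1^\tau d_\tau|\le\lambda$.

**Lemma 4.** *Let $P$ and $Q$ be regular, with $P$ ample. If $K(P)\setminus Q$ contains a word of infinite length, then there is a specification $(P^*,\lambda,D)$ with $D\not\subseteq Q$.*

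*Proof.* Put $X=P^*$ and let $s$ be such a word. Then $X$ supports every finite ordinal. Hence one value of $c$ gives $1^n0c^\infty\in X$ for infinitely many $n$, and so for all $n$. Lemmas 2 and 3(1) give the rest of (S1).

Let $X$ support $\lambda\ge|s|$. Code witnesses for all $\tau<\lambda$ by one binary relation on $\lambda+\omega$. By the Löwenheim–Skolem theorem, there are a countably infinite supported $\lambda$ and an $s\in X\setminus Q$ with $|s|\le\lambda$. These requirements form an MSO property of $s{\restriction}(\lambda+\omega)$, with $\lambda$ a quantified position. By Lemma 3(2) we may take $s$ rational and $\lambda<\omega^\omega$. Ampleness gives (S2).

Write the witness for $\tau<\lambda$ as $1^\tau v e^\infty$, where $v$ begins with $0$ and has order type $L$ with $\tau+L=\lambda$. Only finitely many $L$ occur. For a suitable $k$, membership of $1^\tau ve^\infty$ in $X$ depends on $v$ only through its rank-$k$ class.

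By Lemma 3, for each class and each $L$ that occur together, we can choose a rational string in that class which has order type $L$ and begins with $0$. Replace each $v$ by the chosen string. Let $D$ consist of the tails of $s$ and of the finitely many resulting words $ve^\infty$. This gives (S3) and the second part of (S4).

The class of $1^\tau$ is computed from the Cantor normal form of $\tau$ by multiplying in a finite monoid. This gives the first part of (S4). ∎

### 4.2 Nets

It is convenient to work with labelled graphs whose nodes have a little irreversible memory.

**Definition 7.** Fix a finite nonempty set of *labels* and finitely many *modes* $0<1<\dots<m$. A *net* is a directed graph with labelled edges and a mode at each node. *Net formulas* are modal formulas with a diamond for each label and an atom for each mode.

A *program* consists of a net formula $\mathsf{val}$ and net formulas that assign to each node a *next mode* $\delta$, at most its current mode. One step deletes the edges whose targets falsify $\mathsf{val}$ and replaces each mode by $\delta$. At limit stages we intersect the edge sets and take minima of modes. The *value* of a node is the truth value of $\mathsf{val}$, and its *word* lists its values at all stages.

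**Lemma 5.** *For every program and $c\in\{0,1\}$ there is a formula $\varphi$, using two agents, with the following properties.*

1. *$T(\varphi)$ contains the word of the root of every tree-shaped net.*
2. *Every member of $T(\varphi)$ is one of the following:*
   - *the word of a node in some net;*
   - *$c^\infty$ or $0c^\infty$;*
   - *$1^\beta0c^\infty$, where a node of some net changes mode in the step from $\beta$ to $\beta+1$;*
   - *$1^\infty$, where a node of some net never reaches mode $0$.*

*Proof.* Take agents $a,b$, and let $\bar\imath$ be the one different from $i$. Partition the valuations of finitely many letters into nonempty *sorts* $(i,l)$ and $(i,p)$, where $i\in\{a,b\}$, $l$ is a label and $1\le p\le m$.

A model $M$ gives a net $N(M)$ with nodes $(i,w)$. For each $u\in R_i(w)$ of sort $(i,l)$, there is an $l$-edge from $(i,w)$ to $(\bar\imath,u)$. The mode of $(i,w)$ is the largest $p$ such that all the sorts $(i,1),\dots,(i,p)$ occur in $R_i(w)$. Each net formula $\theta$ translates to a formula $\theta_i$ that holds at $w$ iff $\theta$ holds at $(i,w)$.

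Define $\varphi$ by cases.

- At a state of sort $(i,l)$, it agrees with $\mathsf{val}_{\bar\imath}$.
- At a state $w$ of sort $(i,p)$, it agrees with $(\delta\ge p)_i$ if the sort $(i,p)$ occurs in $R_i(w)$. Otherwise it has value $c$.

The update deletes the correct edges of $N(M)$. If $u\in R_i(w)$, then $R_i(u)=R_i(w)$, so $(i,u)$ and $(i,w)$ have the same next mode $\delta$. Thus the states of sort $(i,p)$ in $R_i(w)$ all remain there if $p\le\delta$, and all leave otherwise. It follows that $N(M^\alpha)$ is stage $\alpha$ of $N(M)$, including at limits.

A state $w$ of sort $(i,l)$ has the word of the node $(\bar\imath,w)$. A state $w$ of sort $(i,p)$ has word $c^\infty$ if its sort is absent from $R_i(w)$. It has word $1^\beta0c^\infty$ if that sort leaves $R_i(w)$ in step $\beta$, and $1^\infty$ if it never leaves. From stage $1$ on, the sort is present iff the mode is at least $p$. This proves (2).

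For (1), assign agents $i(x)$ to the nodes of the tree, alternating with depth. Make each node $x$ a state of sort $(\overline{i(x)},l)$, where $l$ labels its incoming edge and is arbitrary for the root. Let $C_x$ consist of the children of $x$ and one new state of sort $(i(x),p)$ for each positive $p$ up to the mode of $x$. Put $(\{x\}\cup C_x)\times C_x$ into $R_{i(x)}$. The blocks of each agent are disjoint, so the model is K45. The nodes $(i(x),x)$ form a copy of the tree. ∎

**Lemma 6.** *If $X$ is tail-closed, $s\in X$ is short and $X$ supports $|s|$, then $s\in T(\varphi)\subseteq X$ for some two-agent formula $\varphi$.*

*Proof.* For $|s|=0$ take $\top$ or $\bot$. Otherwise choose $c$ with $1^{|s|-1}0c^\infty\in X$. Let the modes be the tails of $s$, ordered by length. A node in mode $r$ has value $r(0)$ and next mode $r^{+1}$. Every node reaches the lowest mode by stage $|s|$, so Lemma 5 applies. ∎

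### 4.3 A program that checks its future

Until the end of Section 4, fix a specification $(X,\lambda,D)$ and $c$ as in (S1). Put $z=1$ if $1^\infty\in X$, and $z=0$ otherwise. Then $1^\lambda z^\infty\in X$. If $z=0$, every member of $X$ ends in $0^\infty$, and $c=0$.

A *rest* is a nonzero ordinal $L$ with $t+L=\lambda$ for some $t$. There are finitely many rests.

Write an ordinal $\alpha>0$ as a nonincreasing sum of powers of $\omega$. Let $\omega^{\kappa(\alpha)}$ be the last term and $\alpha^-$ the sum of the others. Put $\kappa(0)=0$. Ordinal arithmetic gives two facts.

- **(O1)** If $\tau^-<\alpha<\tau$, then $\kappa(\alpha)<\kappa(\tau)$ and $\tau=\alpha+\omega^{\kappa(\tau)}$.
- **(O2)** For $\alpha>0$ we have $\kappa(t+\alpha)=\kappa(\alpha)$. If $\alpha=\omega^k$ with $k\ge1$, then $(t+\alpha)^-\le t$. Otherwise $(t+\alpha)^-=t+\alpha^-$.

In the intended net, each node shows one symbol at each stage below $\lambda$. For this purpose it has a *card* edge for each $\tau<\lambda$. The target of that edge is released just after stage $\tau^-$ and first has value $0$ at stage $\tau$. During each block of $\omega$ stages, the symbols encode all the symbols of the later blocks. Other descendants check this encoding by means of tiles.

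**Lemma 7** (origin-constrained tilings [6, 12]). *Let $A$ be a finite alphabet. From an index of a $\Pi^0_1$ set $Z\subseteq A^\omega$ one can compute a finite set $\Theta$ of tiles, a subset of start tiles, relations $\mathsf H,\mathsf V\subseteq\Theta^2$ and a map $\mathrm{in}\colon\Theta\to A$ with the following property. A sequence $x$ lies in $Z$ iff there is a map $\theta\colon\omega\times\omega\to\Theta$ such that $\theta(0,0)$ is a start tile and, for all $n,k$,*
$$\mathrm{in}(\theta(n,0))=x(n),\qquad \theta(n,k)\,\mathsf H\,\theta(n+1,k),\qquad \theta(n,k)\,\mathsf V\,\theta(n,k+1).$$

The rows are the successive configurations of a Turing machine that halts on the tape $x$ exactly when $x\notin Z$.

**Definition 8** (Letters and symbols). A *letter* has the following components.

| Component | Range | Purpose |
|---|---|---|
| rest | the rests | time remaining |
| phase | wait < live < past | state of the node's clock |
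| digit, end | bits | present value and final value |
| $q$ | residuals of $X$ | permitted continuations |
| stay | bit | promise to survive the block |
| ruler, own, copy, reply | bits | encoding of the future |
| char | $0,1,\#$ | encoding of the incoming label |

We impose three conditions on letters:

- $\mathrm{digit}^{-1}q$ is nonempty, and it contains $\mathrm{end}^\infty$ if the rest is $1$;
- the digit is $1$ if the phase is wait or $\mathrm{stay}=1$;
- $\mathrm{reply}\le\mathrm{stay}$.

Let $A$ be the finite set of letters.

Now take any tile system over $A$. A *symbol* is a letter together with a tile or the mark *idle*, and a counter modulo a number $N$. The labels are *base*, *head*, *next*, and the *card labels* $(k,\gamma)$, where $\gamma$ is a symbol and $\omega^k\le\lambda$. The number of labels is linear in $N$. So we can choose $N$ large enough to give distinct codes $\ulcorner l\urcorner\in\#\{0,1\}^{N-1}$ to all labels and to one further name, *root*. We number the symbols.

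A symbol $\gamma'$ *follows* $\gamma$ if, with primes marking the components of $\gamma'$:

- $\mathrm{rest}=1+\mathrm{rest}'$ and $q'=\mathrm{digit}^{-1}q$;
- end and stay are unchanged, the counter advances by one, and the phase does not decrease;
- $\gamma$ is idle or $\mathrm{tile}\;\mathsf H\;\mathrm{tile}'$.

A symbol $\gamma'$ *fits* $\gamma$ *via* a label $l$ if:

- $\mathrm{rest}'=\mathrm{rest}$, $\mathrm{ruler}'=\mathrm{ruler}$ and $\mathrm{copy}'=\mathrm{own}$;
- $\mathrm{char}'$ is the character of $\ulcorner l\urcorner$ at position $\mathrm{counter}'$;
- when $l$ is head, $\mathrm{stay}'=1$, and either $\gamma'$ is idle or $\mathrm{in}(\mathrm{tile}')$ is the letter of $\gamma$;
- when $l$ is next, $\mathrm{stay}'=1$, and either $\gamma$ is idle or $\mathrm{tile}\;\mathsf V\;\mathrm{tile}'$.

A *stream* is a map $f$ from a rest $L$ to the symbols. Its tails $f^{+t}$ are defined as for words. It *expires* at $\alpha$ if $f(\alpha)$ is live and has digit $0$.

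For each rest $L>\omega$, fix a computable enumeration $(\alpha_j,i_j)_{j<\omega}$ of $[\omega,L)\times\omega$. For a stream $f$ with domain $L$, define two sequences of bits:

- $\mathrm{own}_j(f)=1$ iff $f(\alpha_j)$ is symbol number $i_j$.
- For $i_j=0$, $\mathrm{reply}_j(l,f)=1$ iff $l$ is a card label and $f$ expires at $\alpha_j$. For $i_j>0$, $\mathrm{reply}_j(l,f)=1$ iff $l$ is head and $f(\alpha_j)$ has a start tile or a finite rest.

For $L\le\omega$ all these bits are $0$. Let $\nu$ denote the 2-adic valuation.

**Definition 9** (Plans). A *plan* is a triple $(l,f,g)$, where $l$ is a label or root and $f,g$ are streams with the same infinite domain $L$, satisfying (Z1)–(Z5) below. Here $f$ is meant to describe a node, and $g$ its parent.

- **(Z1)** For every $\alpha<L$ we have $\alpha+\mathrm{rest}(f(\alpha))=L$, and $f(\alpha+1)$ follows $f(\alpha)$ if $\alpha+1<L$. Along $f$, end is constant and the phase does not decrease. Unless $l$ is root, each $f(\alpha)$ fits $g(\alpha)$ via $l$.
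- **(Z2)** Let $r$ be the word formed by the digits of $f$ followed by $\mathrm{end}^\infty$. If $f(0)$ is past, then $r\in D$. If $f$ has a live position, then $r=1^\tau d\in X$ for some $\tau<L$ and $d\in D$ with $d(0)=0$. In that case the live positions form either $(\tau^-,\tau]$ with $\tau>0$, or $[0,\tau]$ with $\tau\in\{0,\omega,\omega^2,\dots\}$.
- **(Z3)** Let $\omega\le\alpha<L$. If $l$ is a card label and $f$ expires at $\alpha$, then $l=(\kappa(\alpha),g(\alpha))$. If $l$ is base, then $f$ expires at $\alpha$ iff $g(\alpha)$ waits and $g(\alpha+1)$ is defined and live.
- **(Z4)** The characters of $f(0),f(1),\ldots$ form a tail of $\ulcorner l\urcorner^\omega$. There is a 2-adic integer $\xi$ such that, whenever $n<\omega$ and $j=\nu(\xi+n)$ is finite, $f(n)$ has
$$\mathrm{ruler}=j\bmod 2,\quad \mathrm{own}=\mathrm{own}_j(f),\quad \mathrm{copy}=\mathrm{own}_j(g),\quad \mathrm{reply}=\mathrm{reply}_j(l,f).$$
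- **(Z5)** If $\mu\ge\omega$ is a limit, $n<\omega$ and $\mu+n<L$, then the reply bit of $f(\mu+n)$ is $\mathrm{reply}_{\nu(n+1)}(l,f^{+\mu})$.

A plan with a live position in $f$ is *timed*, and the $\tau$ of (Z2) is its *time*. This is the only position at which $f$ expires. Let $Z\subseteq A^\omega$ be the set of letter sequences of $f{\restriction}\omega$, over all plans.

Conditions (Z1)–(Z5) are $\Pi^0_1$ in $(l,f,g,\xi)$, uniformly in the tile system. For (Z2), note that by (O1) a live position $\alpha$ leaves only finitely many candidates for $\tau$, namely $\alpha$ and the ordinals $\alpha+\omega^k<L$. Then (S3) and (S4) apply. Projection along an effectively compact space preserves $\Pi^0_1$ sets, uniformly. So a $\Pi^0_1$ index of $Z$ is computable from the tile system.

The alphabet $A$ does not depend on the tiles. By Lemma 7 and Kleene's recursion theorem, **we can fix a tile system that accepts exactly the set $Z$ defined from it.**

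**Definition 10** (The program). For each symbol $\gamma$ choose a short word $w_\gamma\in\mathrm{digit}^{-1}q$. The lower modes are the tails of the words $w_\gamma$ and the constant words in $X$, ordered by length with ties broken arbitrarily. A node in such a mode $r$ has value $r(0)$ and next mode $r^{+1}$. Above these is a mode $\mathrm{run}_e$ for each $e$ with $e^\infty\in X$. Nodes in these modes are *running*.

A node is *free* if it has no outgoing base edge. A node $x$ *shows* $\gamma$ if $(k,\gamma)$ is the lexicographically least label of a card edge from $x$ to a free node. If there is no such edge, $x$ shows nothing. In mode $\mathrm{run}_e$, it behaves as follows.

| | Value | Next mode if a rule fails |
|---|---|---|
| free, shows $\gamma$ | digit of $\gamma$ | $w_\gamma$ |
| free, shows nothing | $e$ | $e^\infty$ |
| not free, shows a symbol | $1$ | $z^\infty$ |
| not free, shows nothing | $z$ | $z^\infty$ |

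The node $x$ keeps its mode if all the following rules hold.

- **(R1)** If $x$ shows a symbol with rest greater than $1$, then after the step it shows a symbol that follows it. Otherwise it shows nothing after the step. Any symbol it now shows has $\mathrm{end}=e$. If $z=0$, it now shows a symbol.
- **(R2)** If $x$ shows a live symbol, it is free. If it shows a waiting symbol, it is not free. If it loses a base edge in this step, it shows a live symbol after the step.
- **(R3)** For every $l$-edge from $x$ to $y$, the node $y$ is running. Either neither node shows a symbol, or both do and that of $y$ fits that of $x$ via $l$. If $y$ is free, it shows a live symbol.
- **(R4)** If $x$ shows a rest at least $\omega$, it has a next edge, and a head edge to a node showing a start tile. If the rest exceeds $\omega$, it also has an edge to a node showing $\mathrm{reply}=1$.

This is a program in the sense of Definition 7. The table defines $\mathsf{val}$ without reference to the rules. What a node shows depends only on edges, so what it shows after the step is expressed by relativizing diamonds to $\mathsf{val}$.

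### 4.4 Behaviour on arbitrary nets

**Lemma 8.** *If a node is not running at some finite stage, its word is a short member of $X$.*

*Proof.* This is clear if the node $x$ is not running initially. Otherwise let $n$ be the stage at which a rule first fails.

If $x$ is not free at stage $n$, it was not free earlier. Its word is $1^\infty$ when $z=1$, and some $1^k0^\infty$ with $k<\omega$ when $z=0$. In each case it lies in $X$.

Suppose that $x$ is free at stage $n$. If it shows nothing at stage $0$, then by (R1) and (R2) it is free and shows nothing at all stages up to $n$. Its word is $e^\infty$.

Otherwise, by (R1), the symbols shown up to stage $n$ form an initial sequence $\gamma_0,\dots,\gamma_k$, each following its predecessor. The value at stage $i\le k$ is the digit of $\gamma_i$. Indeed, if $x$ is not free at stage $i$, it loses a base edge before stage $n$. By (R2), some later $\gamma_{i'}$ is live and $\gamma_i$ is not. So $\gamma_i$ waits and has digit $1$.

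If $k=n$, the word continues with $w_{\gamma_k}$. If $k<n$, then $\gamma_k$ has rest $1$, the node is already free by (R2), and the word continues with $e^\infty$. In both cases the continuation lies in the residual $\mathrm{digit}^{-1}q$ of $\gamma_k$. Working backwards, the whole word lies in the residual $q$ of $\gamma_0$, and hence in $X$. ∎

Call a node *sound* if it is running at every finite stage. The next lemma is the central step.

**Lemma 9.** *The word of a sound node $x$ belongs to $X$. If $z=1$, its mode never changes. If $z=0$, its mode changes just once, to $0^\infty$, in the step from $L$ to $L+1$ for some rest $L$.*

*Proof.* Call an edge *lasting* if it is present at stage $\omega$. Let $H$ consist of $x$ and the nodes reachable from it by lasting edges. By (R3), all nodes of $H$ are sound and initially show the same rest $L$. We put $L=0$ if they show nothing.

Suppose first that $L$ is finite. By (R1), $z=1$ and the nodes of $H$ show nothing at finite stages from $L$ on. By (R3), the targets of their edges at those stages are running and not free, so these edges last. The subnet on $H$ is therefore fixed from stage $L$ on. The word of $x$ is the one it would have if a rule failed at stage $L$, and the computation in Lemma 8 places it in $X$.

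From now on let $L$ be infinite.

**Every node of $H$ has a plan.** Let $y\in H$. Suppose that at some finite stage an edge leads from $y$ to a node $y'$ showing $\mathrm{stay}=1$. Then $y'$ has value $1$, so the edge survives the step. By (R3), $y'$ is still running afterwards. Hence it obeyed (R1) and again shows $\mathrm{stay}=1$. By induction, the edge lasts.

Applying (R4) repeatedly at stage $0$ now gives a lasting head edge $y\to y_0$, where $y_0$ shows a start tile, and lasting next edges $y_0\to y_1\to\cdots$. Let $\theta(n,k)$ be the tile shown by $y_k$ at stage $n$. By (R1) and (R3), none of these is idle, and $\theta$ is a tiling for the sequence of letters shown by $y$. That sequence therefore lies in $Z$. Fix a plan $(l_y,f_y,g_y)$ for it. Its domain is $L$. We call $y$ timed if this plan is.

**The plans agree along lasting edges.** Consider a lasting $l$-edge from $y\in H$ to $y'$. By (R1) and (R3), the characters of $y'$ spell a tail of $\ulcorner l\urcorner^\omega$. So $l_{y'}=l$.

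The ruler bits determine the function $n\mapsto\nu(\xi+n)$ in (Z4). To see this, note that the positions of valuation at least $j$ form a residue class modulo $2^j$. Of its two subclasses modulo $2^{j+1}$, the one of valuation exactly $j$ is the only one on which the ruler is constant.

Since $y$ and $y'$ show the same ruler bits, their plans use the same valuations. Every $j<\omega$ occurs. Comparing copy and own bits gives $\mathrm{own}_j(g_{y'})=\mathrm{own}_j(f_y)$ for all $j$. Thus
$$l_{y'}=l\qquad\text{and}\qquad g_{y'}=f_y\ \text{ on }[\omega,L).\tag{1}$$

If $L>\omega$, apply (R4) to $y$ at a finite stage of valuation $j$. The replying node has $\mathrm{stay}=1$, so its edge lasts and its plan has $\mathrm{reply}_j=1$. Letting $j$ vary gives:

> (2) For every $\alpha\in[\omega,L)$, the node $y$ has a lasting card edge to a node of time $\alpha$. It also has a lasting head edge to a node $y'$ such that $f_{y'}(\alpha)$ has a start tile or a finite rest.

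**The clocks at stage $\omega$.** Call $y\in H$ *early* if it is free at some finite stage.

The target of a lasting edge from $H$ has no finite time, since at that time it would be free with value $0$. If such a target is early, it is timed, by (R3).

If $y$ is early and has time $\tau>0$, then $\tau^-<\omega$, since a waiting node is not free.

If $y$ is not early, then by (R2) it shows no live symbol and loses no base edge at finite stages. So it has lasting base edges. By (1) and (Z3), there are two possibilities:

- $y$ has a time $\tau$ with $\tau^-\ge\omega$, and all its base targets have time $\tau^-$;
- $y$ is untimed, and all its base targets are untimed.

**Claim.** *Let $\omega\le\alpha\le L$, and suppose that all nodes of $H$ are running at all stages below $\alpha$. Then at stage $\alpha$:*

1. *a lasting edge from $H$ is present iff its target is untimed or has time at least $\alpha$;*
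2. *$y\in H$ is free iff it is early or has a time $\tau>0$ with $\tau^-<\alpha$;*
3. *$y\in H$ shows $f_y(\alpha)$ if $\alpha<L$, and nothing if $\alpha=L$.*

*Proof of claim.* We use induction on $\alpha$. At the stages in $[\omega,\alpha)$, an untimed target is not free and has value $1$. A target of time $\tau$ has value $1$ before $\tau$ and value $0$ at $\tau$. This gives item 1. Item 2 follows from item 1 and the description of the base targets.

Consequently, the card edges from $y$ to free nodes at stage $\alpha$ are those whose targets have a time $\tau$ with $\tau^-<\alpha\le\tau$. By (1) and (Z3), such an edge has label $(\kappa(\tau),f_y(\tau))$. If $\alpha=L$, there is no such edge. If $\alpha<L$, there is one with $\tau=\alpha$ by (2), and its label is least by (O1). This proves item 3. ∎

**No rule fails before stage $L$.** Let $\omega\le\alpha<L$, and suppose that all nodes of $H$ are running up to and including stage $\alpha$. The claim applies at $\alpha$ and at $\alpha+1$. We check the rules at $y\in H$.

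(R1) follows from (Z1) and from (R1) at stage $0$.

For (R2), a node that is live at $\alpha$ has a time $\tau$ with $\tau^-<\alpha$, so it is free. A node that waits at $\alpha$ has waited throughout. It is therefore not early, and any time $\tau$ it has satisfies $\tau^-\ge\alpha$. So it is not free. If a base edge of $y$ is deleted, its target expires at $\alpha$. Then $f_y(\alpha+1)$ is live by (1) and (Z3).

For (R3), the symbols fit by (1) and (Z1). A free target of a present edge has a time $\tau$ with $\tau^-<\alpha\le\tau$, so it is live.

For (R4), targets of head and next edges have $\mathrm{stay}=1$ throughout their plans. They are therefore untimed, and these edges are still present. With (2), this supplies the next edge and the start tile. Now suppose that the rest exceeds $\omega$, and write $\alpha=\mu+n$ with $\mu$ a limit and $n$ finite. Put $j=\nu(n+1)$, and take $\alpha_j$ from the enumeration for that rest. Applying (2) to $\mu+\alpha_j$ gives an $l$-edge to a node $y'$ with $\mathrm{reply}_j(l,f_{y'}^{+\mu})=1$. It is a head edge, or a card edge of time $\mu+\alpha_j>\alpha$, so it is present. By (Z5), $y'$ shows $\mathrm{reply}=1$.

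Modes change only in successor steps. By induction, all nodes of $H$ are running at stage $L$.

**The word of $x$.** At stage $L$, no node of $H$ shows a symbol, and no remaining edge from $H$ has a free target. If $z=1$, no such edge is deleted and all rules hold, so the subnet is fixed. If $z=0$, then $x$ has value $0$, fails (R1) and enters mode $0^\infty$.

If $x$ is timed, it is free whenever it is not waiting. Its word is then the word $r\in X$ of (Z2). If $x$ is untimed and early, (R2) shows that it was free and past at stage $0$. Its word is then $r\in D$. In the remaining case $x$ is not free at any stage up to $L$. Its word is $1^Lz^\infty$, which is a tail of $1^\lambda z^\infty$. ∎

### 4.5 The intended net

**Lemma 10.** *Every $d\in D$ is the word of the root of a tree-shaped net.*

*Proof.* We build the tree from the root downwards, giving each node $x$ a stream $f_x$ with domain $\lambda$. There are three kinds of nodes.

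| Kind | Intended word | Phases | Base child |
|---|---|---|---|
| root | $d$ | always past | none |
| time $\tau<\lambda$ | $1^\tau d_\tau$ | live on $(\tau^-,\tau]$, or on $\{0\}$ if $\tau=0$; waiting before, past after | time $\tau^-$; none if $\tau=0$ |
| spare | $1^\lambda z^\infty$ | always waiting | spare |

Each node starts in mode $\mathrm{run}_e$, where $e$ is the final value of its intended word. Besides any base edge, every node $x$ has:

- for each $\alpha<\lambda$, an edge labelled $(\kappa(\alpha),f_x(\alpha))$ to a node of time $\alpha$;
- for each $t$ with $t+\omega\le\lambda$, a head edge to a spare node $h_{x,t}$;
- a next edge to a spare node.

**The streams.** Let $l$ be the incoming label of $x$ and $g$ the stream of its parent. For the root, let $l$ be root and $g=f_x$. We maintain the invariant that
$$(l,f_x^{+t},g^{+t})\text{ is a plan whenever }t+\omega\le\lambda.\tag{3}$$
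Once (3) holds for $x$, its letters on $[t,t+\omega)$ lie in $Z$, so we can choose a tiling for them. On that interval, give row $0$ to $h_{x,t}$ and row $k$ to its $k$th descendant along next edges. All tile components not assigned in this way are idle. Thus the tiles of a node are fixed before the other components of its stream are defined.

Consider a position $\alpha=\mu+n<\lambda$, with $\mu$ zero or a limit and $n$ finite. Put $j=\nu(n+1)$, and define $f_x(\alpha)$ as follows.

- The rest is the $L$ with $\alpha+L=\lambda$. The phase, digit and end come from the table.
- The residual is $u^{-1}X$, where $u$ lists the digits on $[\mu,\alpha)$.
- The stay bit is $1$ iff all digits on $[\mu,\mu+\omega)\cap\lambda$ are $1$.
- The counter is $n\bmod N$, and char is the corresponding character of $\ulcorner l\urcorner$.
- The ruler is $j\bmod2$, and copy is the own bit of $g(\alpha)$.
- The reply bit is $\mathrm{reply}_j(l,f_x^{+\mu})$, and the own bit is $\mathrm{own}_j(f_x^{+\mu})$.

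Only the own bits are defined in terms of themselves. Each of their equations makes one bit a constant or a function of an own bit in a strictly later $\omega$-block. Any finitely many of these equations can be solved by working from later blocks to earlier ones. By compactness, all of them have a common solution.

The conditions on letters hold. The intended word has length at most $\lambda$ and its tails lie in $X$, which gives the first. The second is immediate. For the third, a replying node is spare or expires in a later block.

We verify (3). Conditions (Z1) and (Z5) hold by construction. Conditions (Z2) and (Z3) follow from (O2) and the closure of $D$ and $X$ under tails. For (Z4), write $t=\mu+n_0$ and take $\xi=n_0+1$. The tails from $t$ and from $\mu$ have the same domain and agree at infinite positions, so they define the same bits.

**The run.** Argue by induction as in the claim of Lemma 9, now starting at stage $0$. At each stage $\alpha\le\lambda$:

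- an edge is present iff its target is spare or has time at least $\alpha$;
- the free nodes are the root, the nodes of time $0$, and those of time $\tau>0$ with $\tau^-<\alpha$;
- by (O1), each $x$ shows $f_x(\alpha)$ if $\alpha<\lambda$, and nothing if $\alpha=\lambda$.

To continue the induction past $\alpha<\lambda$, we need the rules at $\alpha$. Rules (R1)–(R3) follow from these three statements and the definition of the streams. For (R4), the next edge is present and $h_{x,\alpha}$ shows a start tile. The reply at $\mu+n$ comes from the card of time $\mu+\alpha_j$ if $i_j=0$. If $i_j>0$, it comes from $h_{x,\mu+\alpha_j}$, or from any head if the rest at $\mu+\alpha_j$ is finite.

At stage $\lambda$ the net is fixed if $z=1$. If $z=0$, every node has value $0$ and enters mode $0^\infty$. The root is always free, so its word is $d$. ∎

**Proposition 11.** *For every specification $(X,\lambda,D)$ there is a two-agent formula $\varphi$ with $D\subseteq T(\varphi)\subseteq X$.*

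*Proof.* Apply Lemma 5 to the program of Definition 10. Lemma 10 gives $D\subseteq T(\varphi)$. Words of nodes lie in $X$ by Lemmas 8 and 9. The words $c^\infty$ and $1^n0c^\infty$ lie in $X$ by (S1).

A mode changes at an infinite stage only if $z=0$ and the stage is a rest $L$. The resulting word $1^L0^\infty$ is a tail of $1^\lambda0^\infty\in X$. Finally, if $z=0$ every node reaches the lowest mode, and if $z=1$ then $1^\infty\in X$. ∎

## 5 Main results

**Theorem 12.** *Let $P$ and $Q$ be regular classes of words, with $P$ ample. In K45 with at least two agents, the following are equivalent.*

1. *Every $P$-valid formula is $Q$-valid.*
2. *Every subclass of $P$ satisfying (T1)–(T3) is contained in $Q$.*
3. *$K(P)\subseteq Q$.*

*These conditions are decidable from sentences defining $P$ and $Q$. When they fail, there is a counterexample to (1) that uses only two agents.*

*Proof.* Lemma 2 gives (3)⇒(2), and Proposition 1 gives (2)⇒(1).

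For (1)⇒(3), suppose that $s\in K(P)\setminus Q$. If $s$ is short, apply Lemma 6 to $P^*$. Otherwise apply Lemma 4 and Proposition 11. In both cases we obtain a two-agent formula $\varphi$ with $T(\varphi)\subseteq P^*\subseteq P$ and $T(\varphi)\not\subseteq Q$.

By Lemma 4, if (3) fails, then it has a witness $s$ for which the supported ordinal $\lambda\ge|s|$ is countable. Being such a witness is an MSO property of $s{\restriction}(\lambda+\omega)$, with $\lambda$ a quantified position. A sentence for it can be computed from those for $P$ and $Q$. Lemma 3(2) now gives decidability. ∎

Thus separating two notions no longer requires designing a formula. It is enough to find one word of $K(P)$ outside $Q$. For instance, three of the separations in [14, Theorem 14] come from the following words, with support supplied by the words $1^\tau01^\infty$.

| Separation | Word |
|---|---|
| $E_{11}\not\Rightarrow SE_{11}$ | $(10)^\omega1^\infty$ |
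| $SE^{Ord}_{11}\not\Rightarrow E_{11}$ | $10^\omega1^\infty$ |
| $SE_{11}\not\Rightarrow SE^{Ord}_{11}$ | $1^\omega0^\infty$ |

The theorem also gives control over stages well beyond $\omega$.

**Example 2.** The formula separating $E^{Ord}_{01}$ from $E_{01}$ in [14] has an instance that first becomes true at stage $\omega$. A separating formula need not have such an instance.

For finite $k\ge1$, let $P_k$ say that there is a first $1$, and that its position is finite or equal to $\omega^k$. This class is regular and ample. The word $0^{\omega^k}1^\infty$ has no tails besides itself and $1^\infty$, and its finite prefixes extend to the words $0^n1^\infty$. The words $1^\tau01^\infty$ lie in $P_k^*$ and support every ordinal. So $0^{\omega^k}1^\infty\in K(P_k)\setminus E_{01}$.

Hence there is a formula that, in some pointed model, is false at every finite stage. In *every* pointed model where this happens, it first becomes true exactly at stage $\omega^k$.

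Law (T2) concerns only finite prefixes. Our second theorem shows that it cannot be extended.

**Theorem 13.** *Let $s$ be a rational word of infinite length. In K45 with at least two agents, there is a formula $\varphi$ such that $s\in T(\varphi)$, and every word of infinite length in $T(\varphi)$ is a tail of $s$ or has the form $1^\tau0^\infty$ with $\tau<|s|$.*

*Proof.* Put $\lambda=|s|$. Let $D$ consist of $0^\infty$ and the tails of $s$. Let $X$ consist of $D$, all short words, and the class $B=\{1^\tau0^\infty:\omega\le\tau<\lambda\}$.

The class $X$ satisfies (T1) and (T2) and contains $1^\infty$. Each residual consists of all short words, some tails of $s$, and possibly all of $B$. So there are finitely many residuals, and (S1)–(S3) hold.

For (S4), take $d_\tau=0^\infty$. Let $d\in D$ begin with $0$ and let $\tau<\lambda$. Then $1^\tau d\in X$ iff $d=0^\infty$, or $\tau$ is finite and $d$ is short, or $1^\tau d$ is a tail of $s$. The last case covers only finitely many pairs, so the condition is decidable. Proposition 11 applies. ∎

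By Proposition 1, each kind of additional word in this statement is needed. The tails of $s$ and some short words must occur, and so must a word beginning with $1^\tau0$ for each $\tau<|s|$.

To see what the theorem forces, take $s=(10)^\omega0^\beta1^\infty$ with $0<\beta<\omega^\omega$. The only word in $T(\varphi)$ beginning with $(10)^\omega$ is $s$. So any pointed model with that behaviour at the finite stages follows $s$ at all stages, and it cannot stabilize before stage $\omega+\beta$.

**Remark 1** (Conditions that are not ample). The hypothesis of Theorem 12 cannot simply be dropped. The word $(10)^\omega0^\infty$ lies in $K(E_{10})\setminus SE_{10}$, although $E_{10}\Rightarrow SE_{10}$ holds by compactness [14, Lemma 4(4)].

That lemma also shows that all words of an $E_{10}$-formula are short. Hence, by Lemmas 2 and 6, if $P$-validity implies $E_{10}$, then it implies $Q$-validity iff the short members of $K(P)$ lie in $Q$. The case left open is that of a non-ample $P$ for which some $P$-valid formula is outside $E_{10}$. Our construction keeps auxiliary states true at all stages below $\lambda$, and such a $P$ may forbid their words.

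## 6 Conclusion

We extended the classification of eventual notions to implications between regular conditions on transfinite truth values, in K45 with at least two agents. When the hypothesis is ample, the laws (T1)–(T3) yield all valid implications, and validity of an implication is decidable. In particular, compactness adds nothing for these hypotheses. The finite model property gives a way to settle after any finite prefix, but an infinite prefix can determine the whole future.

The main open problem is the non-ample case in Remark 1, which concerns proper strengthenings of transfinite self-refutation. It would also be useful to treat conditions that record when the announced formula becomes common belief, such as $S^{<\omega}_{11}$ and $S^{<\omega}_{00}$ of [14]. For KD45 and S5, updates can leave the class of models, so already the law (T1) has to be revised.

## References

1. T. Ågotnes, H. van Ditmarsch and Y. Wang. True lies. *Synthese* 195 (2018), 4581–4615.
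2. J. R. Büchi and D. Siefkes. *The Monadic Second Order Theory of All Countable Ordinals*. Lecture Notes in Mathematics 328, Springer, 1973.
3. J. Cervelle, E. Formenti and P. Guillon. Sofic trace of a cellular automaton. *CiE 2007*, LNCS 4497, 152–161.
4. B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their applications. *Journal of Computer and System Sciences* 78 (2012), 731–764.
5. J. Gerbrandy and W. Groeneveld. Reasoning about information change. *Journal of Logic, Language and Information* 6 (1997), 147–169.
6. W. Hanf. Nonrecursive tilings of the plane I. *Journal of Symbolic Logic* 39 (1974), 283–285.
7. J. Hintikka. *Knowledge and Belief*. Cornell University Press, 1962.
8. M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171 (2010), 2011–2038.
9. W. H. Holliday and T. F. Icard. Moorean phenomena in epistemic logic. *Advances in Modal Logic* 8 (2010), 178–199.
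10. J. S. Miller and L. S. Moss. The undecidability of iterated modal relativization. *Studia Logica* 79 (2005), 373–407.
11. S. Shelah. The monadic theory of order. *Annals of Mathematics* 102 (1975), 379–419.
12. H. Wang. Dominoes and the AEA case of the decision problem. *Proceedings of the Symposium on Mathematical Theory of Automata*, Polytechnic Press, 1963, 23–55.
13. E. Yamada. Classification of σ-validity in iterated announcements. arXiv:2607.04685.
14. E. Yamada. Eventual and strong eventual notions in public announcements. arXiv:2609.24006.
15. E. Yamada. Properties of public announcements as operators: commutativity, monotonicity, idempotence, fixed points, and stabilization. arXiv:2611.11911.
16. E. Yamada. Stabilization and convergence of models, truth, and knowledge under iterated public announcements. arXiv:2612.41772.
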